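\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\WQ}{\mathcal{WQ}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Note on Acceleration for Weakly-Quasi-Convex Functions:\\ a Gradient Step on the Lower Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Bu and Mesbahi for accelerated gradient descent on weakly-quasi-convex and weakly-quasi-strongly-convex functions. The auxiliary iterate of their method takes a gradient step on a quadratic model, and their line search tests the value of the same model. Expanding one square then gives a contraction, from which the linear rate and the $O(1/k^2)$ rate follow together. Furthermore, we show that the constant in their theorem can fail under the printed initialization $\gamma_0=\max(L,\mu/\gamma)$, and that it holds for all admissible parameters under $\gamma_0=\max(L,\mu)$.
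\end{abstract}

\section{Introduction}
\label{sec:intro}
The accelerated gradient method of Nesterov~\cite{Nes83,Nes04} can be adapted to several classes of nonconvex functions. One is the class of \emph{weakly-quasi-convex} (or \emph{quasar-convex}) functions, which Hardt {\em et al.}~\cite{HMR16} identified in their study of linear dynamical systems. Accelerated rates for this class were obtained by Guminov and Gasnikov~\cite{GG17} using subspace minimization, and by Nesterov {\em et al.}~\cite{NGGD19} using a line search and restarts. Hinder {\em et al.}~\cite{HSS19} analyzed two methods, one for this class and one for its strong variant, by potential functions; theirs is the simplest earlier analysis that we know. Fu {\em et al.}~\cite{FXW23} later placed it in a Lyapunov framework that also covers stochastic methods. Bu and Mesbahi~\cite{BM20} treat both classes with a single algorithm, by means of weak estimate sequences. Their main result~\cite[Theorem~5.8]{BM20} is the bound
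\begin{align}
  \label{eq:main}
  f(x_k)-f^*\le\min\left\{\Big(1-\sqrt{\mu\gamma^2/L}\Big)^k,\ \frac{4}{(2+\gamma k)^2}\right\}L\|x_0-x^*\|^2
\end{align}
for $L$-smooth, $(\gamma,\mu)$-weakly-quasi-strongly-convex $f$.

In this note we give a direct proof for the same algorithm, with the same line search test and the same constants. It rests on two observations. First, once the algorithm is written in terms of its quadratic model, the usual expansion of a gradient step produces three terms, and these are exactly the quantities bounded by the line search, by the hypothesis on $f$, and by smoothness. Second, the decay rate of the resulting potential is bounded below in terms of the potential itself, so no auxiliary sequence has to be estimated. The whole argument consists of Lemma~\ref{lem:step} and Theorem~\ref{thm:main}.

The statement in~\cite{BM20} needs one correction. It asserts~\eqref{eq:main} when a parameter of the algorithm is initialized at $\gamma_0=\max(L,\mu/\gamma)$. The proof given there yields the factor $(L+\gamma_0)/2$ in place of $L$, and so establishes~\eqref{eq:main} only for $\mu\le\gamma L$. Everything that proof yields is recovered in \S\ref{sec:agd}. The remaining parameters are the subject of \S\ref{sec:init}, where we show that the printed statement is false in general, and that it becomes true without exception when $\mu/\gamma$ is replaced by $\mu$.

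\section{Preliminaries}
\label{sec:prelim}
Throughout, $f:\R^n\to\R$ has an $L$-Lipschitz gradient, $L>0$, and attains its minimum $f^*$ at $x^*$. The bound $f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\frac L2\|z-y\|^2$ gives, for every $y$,
\begin{align}
  \label{eq:smooth}
  \frac{1}{2L}\|\nabla f(y)\|^2\le f(y)-f\Big(y-\frac1L\nabla f(y)\Big),
  \qquad f(y)-f^*\le\frac L2\|y-x^*\|^2.
\end{align}

\begin{definition}[\cite{HSS19,BM20}]
Let $\gamma\in(0,1]$ and $\mu\ge0$. We call $f$ $(\gamma,\mu)$-weakly-quasi-strongly-convex, and write $f\in\W_{L,\gamma,\mu}$, if for all $y\in\R^n$,
\begin{align}
  \label{eq:class}
  \frac1\gamma\langle\nabla f(y),x^*-y\rangle+\frac\mu2\|x^*-y\|^2\le f^*-f(y).
\end{align}
When $\mu=0$ we call $f$ $\gamma$-weakly-quasi-convex.
\end{definition}

We abbreviate $q=\gamma\sqrt{\mu/L}$ and $R=\|x_0-x^*\|$, where $x_0$ is the starting point. In this class $\mu$ may exceed $L$, but always $q\le1$.\footnote{Let $\mu>0$, $r=\|y-x^*\|>0$ and $\Delta=f(y)-f^*$. By~\eqref{eq:class} and~\eqref{eq:smooth}, $\gamma(\Delta+\mu r^2/2)\le r\sqrt{2L\Delta}$. Hence $\Delta>0$, and the left side is at least $\gamma r\sqrt{2\mu\Delta}$.}

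\section{Acceleration for the function class $\W_{L,\gamma,\mu}$}
\label{sec:agd}
In this section we restate the algorithm of~\cite{BM20} and then prove its convergence rate.

\subsection{The algorithm in terms of its model}
To a point $y_k$ we attach the gradient $g_k=\nabla f(y_k)$ and the quadratic
\begin{align*}
  m_k(z)=\frac1\gamma\langle g_k,z-y_k\rangle+\frac\mu2\|z-y_k\|^2.
\end{align*}
Thus~\eqref{eq:class} reads $m_k(x^*)\le f^*-f(y_k)$.

\begin{algorithm}[H]
\caption{Accelerated gradient descent~\cite[Algorithm~1]{BM20}}
\label{alg}
\begin{algorithmic}[1]
\State Given $x_0\in\R^n$ and $\gamma_0>0$, put $v_0=x_0$.
\For{$k=0,1,2,\dots$}
\State Define $\alpha_k\in(0,1]$, $\gamma_{k+1}$ and $h_k$ by
\begin{align}
  \label{eq:param}
  \gamma_{k+1}=\frac{L\alpha_k^2}{\gamma^2}=(1-\alpha_k)\gamma_k+\alpha_k\mu,
  \qquad h_k=\frac{\alpha_k}{\gamma_{k+1}}.
\end{align}
\State Pick any $y_k$ on the segment $[x_k,v_k]$ that passes the test
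\begin{align}
  \label{eq:test}
  f(y_k)\le f(x_k)+h_k\gamma_k\,m_k(v_k).
\end{align}
\State Put $x_{k+1}=y_k-\frac1L g_k$ and $v_{k+1}=v_k-h_k\nabla m_k(v_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Only the notation differs from~\cite{BM20}. Written out, \eqref{eq:test} is Step~5 there, and the update of $v_k$ is Step~7, namely $\gamma_{k+1}v_{k+1}=(1-\alpha_k)\gamma_kv_k+\alpha_k\mu y_k-\alpha_kg_k/\gamma$. The root $\alpha_k$ exists because $\gamma_k>0$ and $q\le1$. A point $y_k$ also exists: as observed in~\cite{NGGD19}, a minimizer of $f$ on $[x_k,v_k]$ has $f(y_k)\le f(x_k)$ and $\langle g_k,v_k-y_k\rangle\ge0$, so it passes the test.

\subsection{Convergence rate}
We use the standard potential
\begin{align*}
  E_k=f(x_k)-f^*+\frac{\gamma_k}{2}\|v_k-x^*\|^2.
\end{align*}

\begin{lemma}
\label{lem:step}
If $f\in\W_{L,\gamma,\mu}$, then $E_{k+1}\le(1-\alpha_k)E_k$.
\end{lemma}

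\begin{proof}
Drop the index $k$ from $x,y,v,g,m,h,\alpha$, and let $d=\nabla m(v)=g/\gamma+\mu(v-y)$. Taylor's formula for the quadratic $m$, and squaring $d$, give
\begin{align*}
  \langle d,x^*-v\rangle=m(x^*)-m(v)-\frac\mu2\|v-x^*\|^2,
  \qquad \|d\|^2=\frac{\|g\|^2}{\gamma^2}+2\mu\,m(v).
\end{align*}
Hence
\begin{align*}
  \frac12\|v-hd-x^*\|^2=(1-h\mu)\Big[\frac12\|v-x^*\|^2-h\,m(v)\Big]+h\,m(x^*)+\frac{h^2}{2\gamma^2}\|g\|^2.
\end{align*}
Multiply by $\gamma_{k+1}$. By~\eqref{eq:param}, the coefficients $1-h\mu$, $h$ and $h^2/\gamma^2$ become $(1-\alpha)\gamma_k$, $\alpha$ and $1/L$, so that
\begin{align*}
  \frac{\gamma_{k+1}}2\|v_{k+1}-x^*\|^2
  =(1-\alpha)\Big[\frac{\gamma_k}2\|v-x^*\|^2\underbrace{{}-h\gamma_k\,m(v)}_{\le\,f(x)-f(y)}\Big]
  +\alpha\underbrace{m(x^*)}_{\le\,f^*-f(y)}
  +\underbrace{\|g\|^2/(2L)}_{\le\,f(y)-f(x_{k+1})}.
\end{align*}
The three bounds are~\eqref{eq:test}, \eqref{eq:class} and~\eqref{eq:smooth}. When they are inserted, $f(y)$ cancels and the claim remains.
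\end{proof}

\begin{theorem}
\label{thm:main}
If $f\in\W_{L,\gamma,\mu}$ and $\gamma_0\ge\mu$, then with $c=\gamma\sqrt{\gamma_0/L}$, every run of Algorithm~\ref{alg} satisfies
\begin{align*}
  f(x_k)-f^*\le E_k\le\min\left\{(1-q)^k,\ \frac{4}{(2+ck)^2}\right\}E_0.
\end{align*}
In particular, \eqref{eq:main} holds when $\gamma_0=L\ge\mu$.
\end{theorem}

\begin{proof}
We may assume $E_k>0$. Then $s_j=\sqrt{E_j/E_0}$ is defined and positive for $j\le k$. Since $s_{j+1}^2\le(1-\alpha_j)s_j^2$ while $\gamma_{j+1}=(1-\alpha_j)\gamma_j+\alpha_j\mu$, induction gives $\gamma_j\ge\max(\mu,\gamma_0s_j^2)$. Therefore
\begin{align}
  \label{eq:alpha}
  \alpha_j=\gamma\sqrt{\gamma_{j+1}/L}\ \ge\ \max(q,\,c\,s_{j+1}).
\end{align}
The first entry of the maximum gives $s_k^2\le(1-q)^k$. The second gives
\begin{align*}
  s_{j+1}\le\Big(1-\frac{\alpha_j}{2}\Big)s_j\le s_j-\frac c2\,s_js_{j+1},
  \qquad\text{that is,}\qquad \frac1{s_{j+1}}\ge\frac1{s_j}+\frac c2,
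\end{align*}
so $1/s_k\ge1+ck/2$. Finally, $E_0\le\frac12(L+\gamma_0)R^2$ by~\eqref{eq:smooth}; for $\gamma_0=L$ we thus have $E_0\le LR^2$ and $c=\gamma$.
\end{proof}

Theorem~\ref{thm:main} is the bound that~\cite{BM20} reaches by combining its Theorem~5.6 and Lemma~5.7. For the initialization chosen there we have $c\ge\gamma$, and the bound specializes as follows.

\begin{corollary}
\label{cor:printed}
Let $f\in\W_{L,\gamma,\mu}$ and $\gamma_0=\max(L,\mu/\gamma)$. If $\mu\le\gamma L$, in particular if $\mu=0$, then~\eqref{eq:main} holds. Otherwise it holds with $\frac12(L+\mu/\gamma)R^2$ in place of $LR^2$.
\end{corollary}

\begin{remark}
The proof in~\cite{BM20} constructs functions $\phi_k$, shows that they form a weak estimate sequence, computes a recursion for their minimum values, proves that these values dominate $f(x_k)$, and estimates the products $\prod_j(1-\alpha_j)$. None of these objects appears above.

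The closest argument is that of Hinder {\em et al.}~\cite[Lemmas~1, 3, 5 and~6]{HSS19}. It expands $\|v_{k+1}-x^*\|^2$ about an intermediate point between $v_k$ and $y_k$. This leaves a remainder, which a second lemma bounds in two cases, and the rates for $\mu>0$ and $\mu=0$ are then proved separately for two different methods. Expanding about $v_k$ along $\nabla m_k(v_k)$ removes the intermediate point and the remainder, and~\eqref{eq:alpha} gives both rates for one method. On the other hand, \cite{HSS19} also bounds the number of evaluations spent in the line search, which neither~\cite{BM20} nor this note does.
\end{remark}

\begin{remark}
Several ingredients are borrowed. The passage from estimate sequences to potentials is explained in~\cite{WRJ16}, and potentials of the form $E_k$ are used for convex problems in~\cite{CL21}. That $v_k$ moves toward the minimizer of the lower model is noted in~\cite{HSS19}; Ahn and Sra~\cite{AS20} read the convex update as a proximal step on a lower model. Telescoping a reciprocal square root goes back to~\cite[Lemma~2.2.4]{Nes04}. Our contribution in this section is the shorter derivation.
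\end{remark}

\section{Choice of $\gamma_0$ for large $\mu$}
\label{sec:init}
This section concerns the range $\mu>\gamma L$, where the argument of~\cite{BM20} does not give~\eqref{eq:main}. We first show that the choice $\gamma_0=\max(L,\mu)$ always does.

\begin{theorem}
\label{thm:all}
If $f\in\W_{L,\gamma,\mu}$ and $\gamma_0=\max(L,\mu)$, then every run of Algorithm~\ref{alg} satisfies~\eqref{eq:main}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $t=\sqrt{\mu/L}>1$. Then $q=\gamma t>\gamma$, so $(1-q)^k\le e^{-\gamma k}\le4/(2+\gamma k)^2$, and only the linear rate needs proof.

Put $\Delta(z)=f(z)-f^*$ and $D(z)=\frac L2\|z-x^*\|^2$, so that $\Delta\le D$. The function $H=\Delta+D$ has a monotone gradient and is therefore convex. By~\eqref{eq:smooth} and~\eqref{eq:class},
\begin{align*}
  H(y_k)-H(x_{k+1})\ge\langle g_k,y_k-x^*\rangle\ge\gamma\big(\Delta(y_k)+t^2D(y_k)\big)\ge qH(y_k),
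\end{align*}
where the last step is $(t-1)(tD-\Delta)\ge0$. As $y_k\in[x_k,v_k]$, convexity gives
\begin{align*}
  H(x_{k+1})\le(1-q)\max\{H(x_k),H(v_k)\}.
\end{align*}
Here $\gamma_k=\mu$ for all $k$ and $E_0\le\mu R^2$, so Theorem~\ref{thm:main} gives
\begin{align*}
  H(v_k)\le L\|v_k-x^*\|^2\le\frac{2L}{\mu}E_k\le2(1-q)^kLR^2.
\end{align*}
By induction from $x_0=v_0$, the same bound holds for $H(x_k)$. It remains to note that $2\Delta\le H$.
\end{proof}

We next show that some correction is unavoidable.

\begin{proposition}
\label{prop:counter}
There are $\gamma$, $\mu$, a function $f\in\W_{1,\gamma,\mu}$ on $\R$, and a run of Algorithm~\ref{alg} with $\gamma_0=\max(1,\mu/\gamma)$ that violates~\eqref{eq:main}.
\end{proposition}

\begin{proof}
Let $f$ be the even function with $f(0)=0$ and
\begin{align*}
  f'(x)=x\ \text{ on }[0,4],\qquad f'(x)=8-x\ \text{ on }[4,7],\qquad f'(x)=x/7\ \text{ on }[7,\infty).
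\end{align*}
Then $L=1$, $x^*=0$, $f(6)=14$, $f(x)\le x^2/2$ and $xf'(x)\ge x^2/7$. Hence $f\in\W_{1,\gamma,\mu}$ for every $\mu>0$, with $\gamma=2/(7(1+\mu))$. We let $\mu\to\infty$, so that $\gamma_0=\mu/\gamma$ and $q=O(\mu^{-1/2})$.

\smallskip\noindent\emph{The parameters.}
By~\eqref{eq:param}, $\gamma_k\ge\gamma_{k+1}\ge\mu$. Thus $u_k=\sqrt{\mu/\gamma_k}$ is nondecreasing and at most $1$, with $u_0=\sqrt\gamma$ and $h_k\mu=qu_{k+1}$. Multiplying $\gamma_k-\gamma_{k+1}=\alpha_k(\gamma_k-\mu)$ by $\mu/(\gamma_k\gamma_{k+1})$ gives
\begin{align}
  \label{eq:u}
  u_{k+1}^2-u_k^2=q\,u_{k+1}(1-u_k^2).
\end{align}
So $w_k=u_{k+1}-u_k$ lies between $\frac q2(1-u_k^2)$ and $q$. In particular there is a first index $N\ge1$ with $u_N\ge0.9$, and $qN\le11$. Again by~\eqref{eq:u},
\begin{align*}
  q(1-u_k)=\frac{w_k}{1+u_k}\Big(2-\frac{w_k}{u_{k+1}}\Big)
  \ge\frac{2w_k}{1+u_k}-\frac{qw_k}{u_{k+1}}
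  \ge2\ln\frac{1+u_{k+1}}{1+u_k}-q\ln\frac{u_{k+1}}{u_k}.
\end{align*}
Since $u_0\to0$ and $q\ln(1/u_0)\to0$, summation gives
\begin{align}
  \label{eq:sum}
  \sum_{k<N}q(1-u_{k+1})\ge\sum_{k<N}q(1-u_k)-q\ge2\ln1.9-o(1).
\end{align}

\smallskip\noindent\emph{The run.}
Put $\delta=4/\sqrt\mu$, and take $y_0=v_0$ and $y_k=(1-\delta)v_k$ for $1\le k\le N$. As long as $y_k\ge7$, we have $\nabla m_k(v_k)=\frac{1+\mu}{2}y_k+\mu(v_k-y_k)$, and hence
\begin{align}
  \label{eq:run}
  x_{k+1}=\tfrac67\,y_k,\qquad v_{k+1}=(1-b_k\,q\,u_{k+1})\,v_k,
\end{align}
where $b_k=\frac12+O(\delta)$ uniformly in $k$, and $b_k$ does not depend on $x_0$. For large $\mu$ this linear recursion makes $y_k/x_0$ positive and decreasing. Choose $x_0$ so that it gives $y_N=7$. Then~\eqref{eq:run} is valid for all $k\le N$.

These choices are admissible. For $k=0$, \eqref{eq:test} holds with equality. For $1\le k\le N$ and large $\mu$,
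\begin{align*}
  x_k\le\tfrac67\,v_{k-1}\le(1-\delta)(1-q)v_{k-1}\le y_k\le v_k,
\end{align*}
and~\eqref{eq:test} holds because $f(x_k)\ge0$ and, as $h_k\gamma_k\ge\alpha_k\ge q$,
\begin{align*}
  h_k\gamma_k\,m_k(v_k)\ge q\cdot\frac{y_k}{7\gamma}\cdot\delta v_k\ge\frac47\,y_k^2\ge f(y_k).
\end{align*}

\smallskip\noindent\emph{The violation.}
We have $x_{N+1}=6$, so $f(x_{N+1})=14=\frac27y_N^2$. By~\eqref{eq:run}, the bound $qN\le11$, and~\eqref{eq:sum},
\begin{align*}
  \frac{f(x_{N+1})}{(1-q)^{N+1}x_0^2}
  =\frac27\exp\Big(\sum_{k<N}q(1-u_{k+1})+o(1)\Big)\ge\frac{2\cdot1.9^2}{7}-o(1).
\end{align*}
Since $2\cdot1.9^2=7.22$, this exceeds $1$ for large $\mu$.
\end{proof}

\begin{remark}
The example has $\mu>L$ and uses the freedom allowed by the test~\eqref{eq:test}. We do not decide whether the choice $\gamma_0=\mu/\gamma$ gives the constant of~\eqref{eq:main} under further restrictions, such as $\gamma L<\mu\le L$ or an exact line search. Corollary~\ref{cor:printed} applies in those cases, and Theorem~\ref{thm:all} attains~\eqref{eq:main} in them with the corrected $\gamma_0$.
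\end{remark}

\section{Concluding remarks and the function class $\WQ_{L,\gamma,\mu}$}
We close with the second class considered in~\cite{BM20}. An $L$-smooth function belongs to $\WQ_{L,\gamma,\mu}$ if for all $y$,
\begin{align*}
  \frac\mu2\|y-x^*\|^2\le f(y)-f^*\le\frac1\gamma\langle\nabla f(y),y-x^*\rangle.
\end{align*}
The first two quantities add up to at most twice the third, so $f\in\W_{L,\gamma/2,\mu}$. Moreover $\mu\le L$ by~\eqref{eq:smooth}, so \S\ref{sec:init} is not needed. Algorithm~2 of~\cite{BM20} is Algorithm~\ref{alg} with $\gamma/2$ in place of $\gamma$ and an exact line search. With $\gamma_0=L$, Theorem~\ref{thm:main} therefore gives
\begin{align*}
  f(x_k)-f^*\le\Big(1-\frac12\sqrt{\mu\gamma^2/L}\Big)^kL\|x_0-x^*\|^2.
\end{align*}
This is~\cite[Theorem~6.1]{BM20}, with the factor $\|x_k-x_0\|^2$ printed there read as $\|x_0-x^*\|^2$.

\begin{thebibliography}{NGGD19}

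\bibitem[AS20]{AS20}
Kwangjun Ahn and Suvrit Sra.
\newblock Understanding Nesterov's acceleration via proximal point method.
\newblock arXiv:2005.08304, 2020.

\bibitem[BM20]{BM20}
Jingjing Bu and Mehran Mesbahi.
\newblock A note on Nesterov's accelerated method in nonconvex optimization: a weak estimate sequence approach.
\newblock arXiv:2006.08548, 2020.

\bibitem[CL21]{CL21}
Long Chen and Hao Luo.
\newblock A unified convergence analysis of first order convex optimization methods via strong Lyapunov functions.
\newblock arXiv:2108.00132, 2021.

\bibitem[FXW23]{FXW23}
Qiang Fu, Dongchu Xu, and Ashia Wilson.
\newblock Accelerated stochastic optimization methods under quasar-convexity.
\newblock In {\em Proceedings of the 40th International Conference on Machine Learning}, 2023. arXiv:2305.04736.

\bibitem[GG17]{GG17}
Sergey Guminov and Alexander Gasnikov.
\newblock Accelerated methods for $\alpha$-weakly-quasi-convex problems.
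\newblock arXiv:1710.00797, 2017.

\bibitem[HMR16]{HMR16}
Moritz Hardt, Tengyu Ma, and Benjamin Recht.
\newblock Gradient descent learns linear dynamical systems.
\newblock arXiv:1609.05191, 2016.

\bibitem[HSS19]{HSS19}
Oliver Hinder, Aaron Sidford, and Nimit~S. Sohoni.
\newblock Near-optimal methods for minimizing star-convex functions and beyond.
\newblock arXiv:1906.11985, 2019. Lemma numbers refer to the version dated July~1, 2019.

\bibitem[Nes83]{Nes83}
Yurii Nesterov.
\newblock A method for solving the convex programming problem with convergence rate $O(1/k^2)$.
\newblock {\em Dokl. Akad. Nauk SSSR}, 269:543--547, 1983.

\bibitem[Nes04]{Nes04}
Yurii Nesterov.
\newblock {\em Introductory Lectures on Convex Optimization: A Basic Course}.
\newblock Kluwer, 2004.

\bibitem[NGGD19]{NGGD19}
Yurii Nesterov, Alexander Gasnikov, Sergey Guminov, and Pavel Dvurechensky.
\newblock Primal-dual accelerated gradient methods with small-dimensional relaxation oracle.
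\newblock arXiv:1809.05895, 2019.

\bibitem[WRJ16]{WRJ16}
Ashia~C. Wilson, Benjamin Recht, and Michael~I. Jordan.
\newblock A Lyapunov analysis of momentum methods in optimization.
\newblock arXiv:1611.02635, 2016.

\end{thebibliography}
\end{document}
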